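# A short proof that type G₁ predictive distributions are asymptotically Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian random field multiplied by a random scale has non-Gaussian marginal distributions. Bolin and Wallin showed that its predictive distributions nevertheless become Gaussian as observations accumulate, even if the data come from another model. We give a short proof of their theorem. It rests on one finite-sample bound for the posterior of the scale, obtained from Jensen's inequality and a quadratic lower bound for the exponential function. No integral is split, and no tail estimate or rate of convergence is needed. The bound gives convergence in the Wasserstein distance, also for degenerate limits, and uniform convergence of the densities. It applies to every mixing distribution, under a support condition that is necessary and that follows from the original hypotheses.

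**Key words:** Gaussian scale mixtures; Kriging; Non-Gaussian models; Posterior concentration; Spatial statistics.

## 1 Introduction

Spatial data often have heavier tails than a Gaussian model allows, and a simple remedy is to multiply a Gaussian field by a random scale. This gives, for example, Student's $t$ fields (Røislien and Omre, 2006) and the scale mixtures used for spatial extremes by Huser et al. (2017). In the hierarchy of Bolin and Wallin (2020), such fields are the symmetric type G₁ models.

For prediction from one large data set, little of the added flexibility survives. Shah et al. (2014) observed this for Student's $t$ processes, whose predictive distributions are explicit and have Gaussian limits. Bolin and Wallin (2020, Theorem 1) obtained a Gaussian limit for general type G₁ models, without assuming that the model is correct.

However, their proof, which is the only one we know in this generality, is delicate. It is a version of the classical argument for posterior consistency (Schwartz, 1965; Berk, 1966), in which the posterior masses inside and outside a neighbourhood of the limit are compared. It uses three nested shrinking intervals, a separate tail integral, an expansion of the log-likelihood at the endpoints, and a variance assumption that keeps the data in the smallest interval. The concentration must then be transferred to the predictive density, where the integrand is unbounded in the scale.

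Here we replace these steps by a bound on a single posterior moment. The likelihood of the mixing variable $v$ has the form $F(v)^{-n/2}$, so it cancels from the posterior expectation of $F(v)^{n/2}$. By Jensen's inequality, the posterior mean of $F$ must then be close to the minimum of $F$. Since $F$ grows both at zero and at infinity, this controls $v^{1/2}$ and $v^{-1/2}$ at once, which is all that prediction requires. The cancellation is the harmonic mean identity of Newton and Raftery (1994). Bounding an expected loss by its size on a small set and the prior mass of that set is the idea behind resolvability bounds (Barron and Cover, 1991; Zhang, 2006). Our contribution is the choice of moment that makes these ideas yield the whole theorem in a few lines.

Section 2 introduces the predictive distribution, Section 3 states the results, and Section 4 discusses the method. All proofs are in Appendix A, where Lemma A.1 and the proof after it form the complete argument for the limit theorem.

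## 2 Prediction with the type G₁ model

Consider a mean-zero random field $x$ with covariance function $C$. We predict $x_0=x(\mathbf s_0)$ from $\mathbf x_{1:n}=(x(\mathbf s_1),\dots,x(\mathbf s_n))^\top$, and assume that their joint covariance matrix is positive definite for every $n$. Write $c_0$ for the variance of $x_0$, $\mathbf C_n$ for the covariance matrix of $\mathbf x_{1:n}$, and $\mathbf c_n$ for the vector of covariances between the two. Set

$$
q_n=\frac1n\mathbf x_{1:n}^\top\mathbf C_n^{-1}\mathbf x_{1:n},\qquad
m_n=\mathbf c_n^\top\mathbf C_n^{-1}\mathbf x_{1:n},\qquad
\sigma_n^2=c_0-\mathbf c_n^\top\mathbf C_n^{-1}\mathbf c_n>0 .
$$

The model used for prediction treats the field as $\sqrt v\,z$. Here $z$ is a mean-zero Gaussian field with covariance function $C$, and $v$ is independent of $z$ with distribution $\pi$ on $(0,\infty)$. We denote the support of $\pi$ by $S$, regarded as a closed subset of $[0,\infty)$.

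Given $v$ and the data, the model assigns $x_0$ the distribution $\mathsf N(m_n,v\sigma_n^2)$. The likelihood of $v$ is proportional to

$$
v^{-n/2}e^{-nq_n/(2v)}=F_n(v)^{-n/2},\qquad\text{where } F_n(v)=v\,e^{q_n/v}.
$$

Hence the posterior expectation $\mathsf E_n$ and the density $p_n$ of the predictive distribution $P_n$ are

$$
\mathsf E_n[h(v)]=\frac{\int h\,F_n^{-n/2}\,\mathrm d\pi}{\int F_n^{-n/2}\,\mathrm d\pi},
\qquad
p_n(y)=\mathsf E_n\big[N(y;m_n,v\sigma_n^2)\big], \tag{1}
$$

where $N(\cdot\,;m,s)$ is the density of $\mathsf N(m,s)$. Bolin and Wallin denote $p_n$ by $\pi_{G_1,x_0}(\cdot\mid\mathbf x_{1:n})$. The mixing density in their formula is written $\pi(v)$ and is to be read as the posterior, as in their proof.

The denominator in (1) can be infinite only if $q_n=0$ and $0\in S$. In that case we take the posterior to be the point mass at zero. As usual, $\mathsf N(m,0)$ is the point mass at $m$.

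**Assumption 2.1.** There are random variables $K_0\ge0$ and $K_1$, and a constant $k_2\geq 0$, such that

$$
q_n\overset{p}{\to}K_0,\qquad m_n\overset{p}{\to}K_1,\qquad \sigma_n^2\to k_2\qquad\text{as } n\to\infty .
$$

These are three of the four conditions on the data in Bolin and Wallin (2020). The fourth, which we do not impose, is

$$
\mathsf V(\sqrt n\,q_n)\to k_v\in(0,\infty). \tag{2}
$$

## 3 Asymptotics of the predictive distribution

We first state the limit theorem and recover the results of Bolin and Wallin from it. We then show that its only condition on $\pi$ cannot be weakened.

### 3.1 The Gaussian limit

Let $W(P,Q)$ be the Wasserstein distance, that is, the infimum of $\mathsf E[(X-Y)^2]^{1/2}$ over all pairs with $X\sim P$ and $Y\sim Q$. Convergence in $W$ implies weak convergence, and also convergence of the mean and the variance.

**Theorem 1.** *Let Assumption 2.1 hold, and let $\pi$ be any probability distribution on $(0,\infty)$ such that*

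$$
K_0\in S\ \text{ almost surely},\qquad\text{or}\qquad k_2=0. \tag{3}
$$

*Then $W\big(P_n,\mathsf N(K_1,K_0k_2)\big)\overset{p}{\to}0$. On the event $\{K_0k_2>0\}$, where the limit has a density, also*

$$
\sup_{y\in\mathbb R}\big|p_n(y)-N(y;K_1,K_0k_2)\big|\overset{p}{\to}0 .
$$

Condition (3) is automatic for gamma, inverse gamma and inverse Gaussian mixing, where $S=[0,\infty)$. It also follows from the hypotheses of the original theorem, in which $\pi$ is infinitely divisible by the definition of a type G₁ field (Bolin and Wallin, 2020, Definition 3.1). That theorem is therefore obtained with no added assumption.

**Corollary 3.1** (Bolin and Wallin, 2020, Theorem 1). *Let Assumption 2.1 and (2) hold, and let $\pi$ be infinitely divisible with a bounded density and mean one. Then (3) holds, and so do both conclusions of Theorem 1.*

Their corollary for data generated by the model also follows, now with no condition on the spacing of the locations.

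**Corollary 3.2.** *Suppose that $x=\sqrt v\,z$, where $v\sim\pi$ has mean one. Then Assumption 2.1 and both conclusions of Theorem 1 hold with $K_0=v$.*

For such data $\mathsf V(q_n)\ge \mathsf V(v)$, so (2) fails unless $v$ is constant or one conditions on it. It is thus useful that Theorem 1 does without (2).

### 3.2 The support condition

The original proof also needs prior mass near $K_0$, at the step where it bounds a ratio of prior densities whose denominator is evaluated near $K_0$. The next result shows that (3) is exactly what is required.

**Proposition 3.3.** *Let Assumption 2.1 hold. If $P_n$ converges weakly in probability to $\mathsf N(K_1,K_0k_2)$, then (3) holds.*

In particular, a bounded density with mean one is not sufficient on its own.

**Example 1.** Let $x$ be Gaussian on $\mathbb R$ with $C(s,t)=e^{-|s-t|}$, and let $s_i=i$. Then $nq_n\sim\chi_n^2$, $m_n=e^{-1}x(1)$ and $\sigma_n^2=1-e^{-2}$. Hence Assumption 2.1 and (2) hold with $K_0=1$ and $k_2>0$. The uniform distribution on $[1/4,3/4]\cup[5/4,7/4]$ has a bounded density and mean one, but $1\notin S$. For this $\pi$, which is not infinitely divisible, $P_n$ does not converge to $\mathsf N(K_1,K_0k_2)$.

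## 4 Discussion

The proof is short because it estimates a posterior moment instead of a posterior probability. The neighbourhood argument can be shortened by fixing the neighbourhood, but it still estimates the likelihood separately inside and outside. It also needs a uniform integrability step for $v^{-1/2}$ before it gives convergence of the densities. The moment in Lemma A.1 takes care of concentration and integrability together.

Sharper information is available from the same lemma. Suppose that $q_n\to k_0>0$ and that $\pi$ has a density bounded away from zero near $k_0$. The choice $a=q_n$, $b=q_n(1+1/n)$ gives $\mathsf E_n[(v-q_n)^2/v]=O(n^{-1}\log n)$. The posterior therefore concentrates within $n^{-1/2+\epsilon}$ of $q_n$ for every $\epsilon>0$, which is the scale of the intervals in the original proof.

Like the theorem of Bolin and Wallin, our results concern univariate fields without skewness. We have not treated skewed or type G₂ models.

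## A Proofs

Everything rests on the following bound, which holds for fixed data whenever the denominator in (1) is finite.

**Lemma A.1.** *Let $n\ge2$, and let $0<a<b$ satisfy $\pi([a,b])>0$. Then*

$$
D_n:=\mathsf E_n\!\left[\frac{(v-q_n)^2}{v}\right]\le 2\Big(b\,e^{q_n/a}\,\pi([a,b])^{-2/n}-e\,q_n\Big).
$$

*Proof.* Jensen's inequality, (1), and the bound $F_n\le b\,e^{q_n/a}$ on $[a,b]$ give

$$
\mathsf E_n[F_n]\le \mathsf E_n\big[F_n^{n/2}\big]^{2/n}
=\Big(\int F_n^{-n/2}\,\mathrm d\pi\Big)^{-2/n}
\le b\,e^{q_n/a}\,\pi([a,b])^{-2/n}.
$$

By Taylor's formula at $t=1$, we have $e^t\ge et+(t-1)^2/2$ for $t\ge0$. Setting $t=q_n/v$ and multiplying by $v$ gives $F_n(v)\ge e\,q_n+(v-q_n)^2/(2v)$. Insert this on the left. $\square$

*Proof of Theorem 1.* Every subsequence has a further subsequence along which $q_n$ and $m_n$ converge almost surely. It is therefore enough to fix an outcome with $q_n\to k_0$ and $m_n\to k_1$ along a subsequence, where $k_0\in S$ or $k_2=0$, and to prove convergence along it. The Gaussian distributions $Q_n=\mathsf N(m_n,q_n\sigma_n^2)$ converge to $\mathsf N(k_1,k_0k_2)$ in $W$, and their densities converge uniformly if $k_0k_2>0$. So we only need to compare $P_n$ with $Q_n$. (They are equal if the denominator in (1) is infinite.)

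Take $w\in S$ with $w>0$, and apply the lemma with $a<w<b$. Letting $n\to\infty$ and then $a,b\to w$ gives

$$
\limsup_{n} D_n\le 2\big(w\,e^{k_0/w}-e\,k_0\big)<\infty .
$$

If $k_0\in S$, it follows that $D_n\to0$: take $w=k_0$ if $k_0>0$, and let $w\downarrow0$ in $S$ if $k_0=0$, which is possible since $\pi(\{0\})=0$. Thus $\sigma_n^2D_n\to0$ in both cases of (3).

Now note that

$$
\frac{|v-q_n|}{\sqrt v}=\big|\sqrt v-\sqrt{q_n}\big|+\Big|\sqrt{q_n}-\frac{q_n}{\sqrt v}\Big|, \tag{4}
$$

because the two differences on the right have the same sign. Draw $v$ from the posterior and an independent $Z\sim\mathsf N(0,1)$. Then $m_n+\sigma_n\sqrt v\,Z\sim P_n$ and $m_n+\sigma_n\sqrt{q_n}\,Z\sim Q_n$, so the first term in (4) gives

$$
W(P_n,Q_n)^2\le\sigma_n^2\,\mathsf E_n\big[(\sqrt v-\sqrt{q_n})^2\big]\le\sigma_n^2D_n\to0 .
$$

Finally, let $k_0k_2>0$, and let $\varphi$ be the standard Gaussian density. We have $N(y;m_n,v\sigma_n^2)=u\varphi(tu)/\sigma_n$ with $u=v^{-1/2}$ and $t=(y-m_n)/\sigma_n$. The derivative of $u\mapsto u\varphi(tu)$ is $(1-t^2u^2)\varphi(tu)$, which is at most one in absolute value. Hence the second term in (4) and the Cauchy–Schwarz inequality give

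$$
\sup_y\big|p_n(y)-N(y;m_n,q_n\sigma_n^2)\big|
\le\frac{\mathsf E_n\big|v^{-1/2}-q_n^{-1/2}\big|}{\sigma_n}
\le\frac{\sqrt{D_n}}{\sigma_nq_n}\to0 . \qquad\square
$$

*Proof of Corollary 3.1.* Since $\mathsf E(q_n)=\operatorname{tr}(\mathbf C_n^{-1}\mathbf C_n)/n=1$, and $\mathsf V(q_n)\to0$ by (2), we have $K_0=1$ almost surely. As $\pi$ has mean one, it suffices to see that $S$ is an interval. A non-negative infinitely divisible distribution with finite Lévy measure is a shifted compound Poisson distribution, and so has an atom. The Lévy measure of $\pi$ is therefore infinite, and gives positive mass to every punctured neighbourhood of zero. By Tucker (1975), the support of any infinitely divisible distribution with the latter property is a closed half-line or $\mathbb R$. $\square$

*Proof of Corollary 3.2.* Since $nq_n/v\sim\chi^2_n$, we have $q_n\overset{p}{\to}v$, and $v\in S$ almost surely. The variable $m_n/\sqrt v$ is the orthogonal projection of $z(\mathbf s_0)$ on the span of $z(\mathbf s_1),\dots,z(\mathbf s_n)$, and $\sigma_n^2$ is its mean squared error. The spans increase with $n$, so the projections converge in mean square and $\sigma_n^2$ decreases to a limit. Thus Assumption 2.1 and (3) hold. $\square$

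*Proof of Proposition 3.3.* Suppose that $k_2>0$. Pass to a subsequence along which $P_n$ converges weakly almost surely, and fix such an outcome, with $K_0=k_0$. The characteristic function of $P_n$ converges locally uniformly, and its modulus at $t$ is $\mathsf E_n[\exp(-t^2\sigma_n^2v/2)]$. Taking $t=\sqrt{2\lambda}/\sigma_n$ gives $\mathsf E_n[e^{-\lambda v}]\to e^{-\lambda k_0}$ for $\lambda=1,2$. Hence $\mathsf E_n[(e^{-v}-e^{-k_0})^2]\to0$. Every posterior is carried by the closed set $S$, so $k_0\in S$. $\square$
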